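# The Price of a Feynman–Kac Label: Optimality of Direct Simulation and Polynomial-Time Supervision from a Rough Steady State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feynman–Kac (FK) labels help physics-informed neural networks (PINNs) on stiff elliptic problems. Each label requires running a diffusion until it exits, and on these problems the mean exit time $\mathcal T$ is exponential in the inverse temperature. We study when this cost can be avoided, without assuming detailed balance. In general it cannot. For every $\varepsilon>0$, there are smooth, strongly contracting drifts on a box for which any algorithm needs $\mathcal T^{1-\varepsilon}$ drift evaluations to produce one label, and direct simulation nearly attains this bound. However, rough knowledge of the stationary density removes the obstruction. If a known mixture of log-concave functions approximates it within a factor $A$, then labels of relative accuracy $\varepsilon$ in the uniform norm cost polynomial time in $A$, $1/\varepsilon$, the dimension, the inverse temperature and the size of the mixture. The algorithm never evaluates or samples the true stationary density. Polynomial dependence on $A$ is necessary.

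## 1. Introduction

Tepakbong et al. (2026) add a few Monte Carlo estimates of the solution to the PINN loss. Their FK-PINNs solve mean exit time and committor problems on which standard PINNs fail. Their analysis treats the cost of a label as a constant of the problem, while their experiments (Appendix E.5) find that it soon dominates the running time. This paper studies that cost.

### 1.1. Stiffness and Label Cost Are the Same Number

Let $\mathcal L$ generate a diffusion, and let $\mathcal T$ be its largest mean exit time from a domain. Then $\mathcal T$ is the best constant in
$$\|v\|_\infty\le\mathcal T\,\|\mathcal Lv\|_\infty\qquad(v=0\text{ on the boundary}).$$
It is also the expected duration of the most expensive FK trajectory. Labels are therefore exponentially expensive exactly when the residual is exponentially uninformative. We ask whether some better algorithm avoids this factor.

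### 1.2. A Rough Steady State as a Preconditioner

One might expect fast mixing to be enough. We show that it is not: a drift that contracts all pairs of trajectories can still hide an escape route that no algorithm finds much faster than the diffusion itself.

An approximation of the steady state is enough, even if it is wrong by a large factor. We stop trajectories after a polynomial time and pay them a coarse function built from this approximation. The coefficients of that function solve a small linear system with exponentially small entries. We estimate these entries with a branching process that runs backward in time, whose population corrects the error of the approximation.

### 1.3. Contributions

1. **Optimality of direct simulation.** For contracting drifts, the query complexity of one label is $\mathcal T^{1\pm O(\varepsilon)}$ (Theorem 3.1). The lower bound applies to every architecture, optimizer and sampling rule.

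2. **Polynomial-time labels out of equilibrium.** Given the steady state within a factor $A$, labels have polynomial cost however large $\mathcal T$ is (Theorem 4.3). The dependence on $A$ cannot be subpolynomial (Corollary 4.4).

3. **Consequences for FK-PINNs.** Under the same assumption, we obtain a residual with a polynomial stability constant, and an error bound with no PDE stability constant (Corollary 5.1).

## 2. Background and Problem Setup

### 2.1. PDE Setting

Let $\Omega\subset\mathbb R^d$ be bounded and open, and let $\mathcal L=\beta^{-1}\Delta+b\cdot\nabla$. Let $dX_t=b(X_t)dt+\sqrt{2/\beta}\,dW_t$, with exit time $\tau$ from $\Omega$. The solution of $-\mathcal Lu=f$ in $\Omega$, with $u=g$ outside $\Omega$, is
$$u^\star(x)=\mathbb E_x\Big[\int_0^\tau f(X_t)\,dt+g(X_\tau)\Big].$$
We write $\mathcal T=\mathcal T(b)=\sup_x\mathbb E_x\tau$. A drift is *$\kappa$-contracting* if $(b(x)-b(x'))\cdot(x-x')\le-\kappa|x-x'|^2$ for all $x,x'$.

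### 2.2. Cost Model

In Section 3 we count only *queries*. A query returns $b$ and all its derivatives at one point. Algorithms may be adaptive and randomized, and their cost is the worst-case expected number of queries. Each collocation point of a PINN and each Euler step is one query.

In Section 4 we count *all operations*: real arithmetic, elementary functions, uniform and Gaussian draws, and evaluations of the data and their derivatives.

### 2.3. Related Work

**Rare-event simulation.** Splitting and importance sampling have efficiency guarantees when a suitable Hamilton–Jacobi subsolution is supplied (Dean & Dupuis, 2009; Dupuis et al., 2015). Trajectory stratification applies out of equilibrium (Dinner et al., 2018). The closest polynomial guarantee is that of Cheng & Weare (2024). They bound the relative asymptotic variance of temporal-difference estimates for finite chains by a polynomial in the number of states, which for a discretized diffusion is exponential in $d$.

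**Kinetics from equilibrium information.** Trendelkamp-Schroer & Noé (2016) combine equilibrium weights with short trajectories through detailed balance. Lee et al. (2026) give a relative error analysis of umbrella sampling. We know of no earlier bound, polynomial in both $d$ and $\beta$, for exit problems whose stationary density is known only roughly.

**Borrowed ideas.** Shooting in both time directions from a transition region comes from reactive-flux methods (Chandler, 1978), and our reweighting follows Menzl et al. (2016). Weighted reverse diffusions appear in Milstein et al. (2004), and decompositions into log-concave components in Ge et al. (2018). The logarithmic test function is Moser's (1961). Hiding a random direction is a classical device (Nemirovski & Yudin, 1983). To combine it with contraction, we use the barrier inequality of Nesterov & Nemirovski (1994).

## 3. Optimality of Direct Feynman–Kac Simulation

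**Theorem 3.1 (Query complexity of a label).** *Fix $\varepsilon\in(0,1/20]$. There are constants $\beta_0,B_1,B_2,\dots$, depending only on $\varepsilon$, such that the following holds for $\beta\ge\beta_0$. Put*
$$d=1+\lceil400\beta/\varepsilon^2\rceil,\qquad\Omega=(-\varepsilon,\varepsilon)\times(-2,2)^{d-1}.$$
*Let $\mathcal C$ be the class of smooth $\frac12$-contracting drifts on $\mathbb R^d$ with $b(0)=0$, operator norms $\|D^kb\|\le B_k$ for all $k\ge1$, and $\mathcal T(b)\le e^{(1+\varepsilon)\beta}$.*

*(i) The number of queries needed to estimate $\mathbb E_0\tau$ within $\mathcal T(b)/2$, with probability $2/3$ for every $b\in\mathcal C$, lies between $e^{(1-11\varepsilon)\beta}$ and $e^{(1+3\varepsilon)\beta}$.*

*(ii) For $\varepsilon\le\alpha\le1-10\varepsilon$, distinguishing $\mathcal T(b)\ge e^{(1-\varepsilon/2)\beta}$ from $\mathcal T(b)\le e^{(\alpha+9\varepsilon)\beta}$ on $\mathcal C$, with probability $2/3$, needs at least $e^{(\alpha-\varepsilon)\beta}$ queries.*

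The proof is in Appendix A. Every drift in $\mathcal C$ has one equilibrium and forgets its initial condition at rate $1/2$. Nevertheless, any solver that is accurate in the uniform norm pays essentially the full exit time. By (ii) with $\varepsilon$ and $\alpha$ small, even approximating $\log\mathcal T$ within a given constant factor takes exponentially many queries.

## 4. Feynman–Kac Supervision from a Rough Steady State

### 4.1. Assumptions

Rescale space and time so that $\Omega\subset B(0,1)$ and the generator is $L=\Delta+b\cdot\nabla$. The inverse temperature and the diameter then enter polynomially into one size parameter $\Lambda\ge4$. Put $\mathcal B=B(0,2)$ and $L^*\pi=\Delta\pi-\operatorname{div}(b\pi)$.

**Assumption 4.1 (Data).** We have $\Omega=\mathbb R^d\setminus\bigcup_{l=1}^mD_l$ with $d,m\le\Lambda$. Each $D_l$ is closed and convex, meets $\overline{B(0,1)}$, is a union of closed balls of radius $1/\Lambda$, and is given by its distance function. On $\mathcal B$:

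- $b$ and its first two derivatives are bounded by $\Lambda$;
- $|f|\le\bar f$ and $|g|\le\bar g$, and $g$ is $\Lambda\bar g$-Lipschitz.

Polytopes, and polytopes with balls removed, are admissible domains.

**Assumption 4.2 (Rough steady state).** We are given $A\ge1$ and convex functions $U_1,\dots,U_K$ on $\mathcal B$, with $K\le\Lambda$ and derivatives of orders $0$ to $3$ bounded by $\Lambda$. Put $\rho_i=e^{-U_i}$ and $\rho=\sum_i\rho_i$. There exists a function $\pi$, of class $C^2$ near $\overline\Omega$, such that
$$L^*\pi\le0\quad\text{and}\quad\rho\le\pi\le A\rho\qquad\text{in }\Omega.\tag{4.1}$$

Any multiple of a stationary density satisfies the first condition. The algorithm has no access to $\pi$.

We measure errors against $M=\bar g+\bar f\max(\mathcal T,1)>0$. For a committor, $M=1$. For a mean exit time with $\mathcal T\ge1$, $M=\|u^\star\|_\infty$.

### 4.2. Algorithm

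Let $\chi_i=\rho_i/\rho$ and $w_i=\int\rho_i$. Integrals are over $\mathcal B$ unless indicated. Let $\zeta$ be an independent exponential time of rate $\gamma$. For $a\in\mathbb R^K$ define
$$u_a(x)=\mathbb E_x\Big[\Big(\gamma^{-1}f+\sum_ja_j\chi_j\Big)(X_\zeta)\,\mathbf 1_{\zeta<\tau}+g(X_\tau)\,\mathbf 1_{\tau\le\zeta}\Big].\tag{4.2}$$
It solves $(\gamma-L)u_a=f+\gamma\sum_ja_j\chi_j$ in $\Omega$ and equals $g$ outside. For $1\le i,j\le K$ define the *fluxes*
$$\begin{aligned}
c_{ij}&=\int\rho_i(x)\,\mathbb E_x[\chi_j(X_\zeta);\zeta<\tau]\,dx,& c_{i0}&=\int\rho_i(x)\,\mathbb P_x(\tau\le\zeta)\,dx,\\
f_i&=\gamma^{-1}\!\int\rho_i(x)\,\mathbb E_x[f(X_\zeta);\zeta<\tau]\,dx,& g_i&=\int\rho_i(x)\,\mathbb E_x[g(X_\tau);\tau\le\zeta]\,dx.
\end{aligned}$$
Set $a_0=0$. Since $\sum_{j\ge0}c_{ij}=w_i$,
$$\int(u_a-a_i)\rho_i=f_i+g_i+\sum_{j\ge0,\ j\ne i}c_{ij}(a_j-a_i).\tag{4.3}$$

> **Algorithm 1 (Labels from a rough steady state).**
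>
> *Stage 1, offline.* Set $\eta=1/\mathsf P(\Lambda)$ and $\gamma=\varepsilon/(4A\mathsf P(\Lambda))$, with $\mathsf P$ the polynomial of Proposition B.3. Estimate the fluxes by the method of Proposition C.2. Solve for the vector $a$ that makes the estimated right side of (4.3) vanish for all $i$.
>
> *Stage 2, for each label point $x$.* Average Euler approximations of the payoff in (4.2).

### 4.3. Guarantees

**Theorem 4.3 (Polynomial-time labels).** *Let Assumptions 4.1 and 4.2 hold, and let $\varepsilon,\delta\in(0,1/2]$. With probability at least $1-\delta$, Stage 1 returns $a$ with*
$$\|u_a-u^\star\|_\infty\le\varepsilon M/2.$$
*After a successful Stage 1, for any $x\in\Omega$, Stage 2 returns $u^\star(x)$ within $\varepsilon M$ with probability at least $1-\delta$. Each stage uses $\operatorname{poly}(\Lambda,A,1/\varepsilon,\log(1/\delta))$ operations.*

The proof is in Appendices B and C. The error of the guess $\rho$ affects only the running time and does not limit the accuracy.

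**Corollary 4.4 (Polynomial dependence on $A$ is necessary).** *There is an absolute $c_0>0$ such that no algorithm returns labels within $M/2$, with probability $2/3$, using $\operatorname{poly}(\Lambda)A^{c_0}$ queries on all instances satisfying Assumptions 4.1 and 4.2.*

The next criterion verifies (4.1) without solving for $\pi$. It is proved in Appendix D.

**Proposition 4.5.** *Let $V$ and $v$ be smooth on $\mathbb R^d$. Suppose that $V$ is $1$-strongly convex with Lipschitz gradient, $v$ is $\frac12$-Lipschitz, and $\beta v\cdot\nabla V-\operatorname{div}v$ is $\kappa$-Lipschitz. Then $b=\beta(v-\nabla V)$ satisfies (4.1) with $\rho=e^{-\beta V}$ and $A=e^{4\kappa}$.*

For transverse forces, $v\cdot\nabla V=0$, the factor $A$ is independent of $\beta$. The true stationary density then has a non-Gibbsian prefactor, which in general is known only asymptotically (Bouchet & Reygner, 2016).

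**Remark 4.6 (Several wells).** Suppose that $\pi$ is comparable to a known $e^{-U}$ with $\nabla^2U\succeq-\lambda\Pi^\top\Pi$, where $\lambda\ge1$ and $\Pi$ has $k$ orthonormal rows. Use the convex functions $U+\frac\lambda2|\Pi x-z|^2$ for $z\in(\lambda k)^{-1/2}\mathbb Z^k\cap[-3,3]^k$. There are $K\le(7\sqrt{\lambda k})^k$ of them, and $e^{-1/8}\le\rho e^U\le K$. The cost is therefore polynomial for fixed $k$. This includes the double-well and Müller–Brown problems of Tepakbong et al., with Dirichlet conditions on the outer walls.

## 5. Consequences for FK-PINNs

**Corollary 5.1.** *Suppose that Stage 1 succeeds.*

*(i) Every $v\in C^2(\Omega)\cap C(\overline\Omega)$ satisfies*
$$\|v-u^\star\|_\infty\le\frac{4A\mathsf P(\Lambda)}{\varepsilon}\Big\|(\gamma-L)v-f-\gamma\sum_ja_j\chi_j\Big\|_\infty+\|v-g\|_{L^\infty(\partial\Omega)}+\varepsilon M.$$

*(ii) Draw $N\ge2$ independent points from a law $\mu$ on $\Omega$, and label each with failure probability $\delta/N$. Let $\mathcal R_{\rm FK}$ be the mean squared misfit to these labels. Consider a class of networks bounded by $2M$, with pseudo-dimension at most $P\ge1$. With probability at least $1-2\delta$, every $v$ in the class satisfies*
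$$\|v-u^\star\|_{L^2(\mu)}\le2\mathcal R_{\rm FK}(v)^{1/2}+2\varepsilon M+CM\sqrt{\frac{P\log N+\log(1/\delta)}N},$$
*where $C$ is absolute.*

*Proof.* For (i), apply the maximum principle for $\gamma-L$ to $v-u_a$.

For (ii), we use Györfi et al. (2002, Theorems 9.4 and 11.2). For a class bounded by $B$ with pseudo-dimension at most $P$, with probability $1-\delta$, every $L^2(\mu)$ norm is at most twice the empirical norm plus $CB\sqrt{(P\log N+\log(1/\delta))/N}$. Apply this to the functions $v-u^\star$, whose empirical norms are at most $\mathcal R_{\rm FK}(v)^{1/2}+\varepsilon M$. ∎

## 6. Conclusion

FK supervision cannot avoid the exit time in general, even for contracting dynamics. Knowing the steady state within a polynomial factor, as a log-concave mixture, reduces the cost to a polynomial.

Our polynomials have large degree, and we report no experiments. Errors are relative to $M$, not to each value $u^\star(x)$. The constants $B_k$ grow rapidly as $\varepsilon\to0$. We do not analyze gradient descent on the network. The best exponent of $A$ remains open.

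## Appendix A. Query Complexity of a Label

Write $x=(s,y)\in\mathbb R\times\mathbb R^n$ with $n=d-1$, and $X=(S,Y)$. In this appendix $\beta$ is large, and constants $C$ and asymptotic notation depend only on $\varepsilon$.

### A.1. A contracting drift with a hidden gate

Put $c=\varepsilon^2/32$ and $\omega=\varepsilon^{-1}\arccos(e^{-1/c})$. Choose smooth, odd, nondecreasing functions $p,\tilde p$ and a number $\varepsilon'>\varepsilon$ such that:

- $p(s)=c\,\omega\tan(\omega s)$ on $[-\varepsilon',\varepsilon']$, and $p$ is constant for large $s$;
- $\tilde p=0$ on $[-\varepsilon,\varepsilon]$, and $\tilde p'=\|p\|_\infty^2/c$ outside $[-\varepsilon',\varepsilon']$.

Then
$$\int_0^\varepsilon p=1,\qquad p^2\le c\,(p'+\tilde p')\quad\text{on }\mathbb R.\tag{A.1}$$

Let $\sigma:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $|\sigma'|\le2$. Put $z=\sqrt{2\alpha}$ and $\varrho=\sqrt{n/\beta}\ge20/\varepsilon$. For $v=0$ or $v$ a unit vector of $\mathbb R^n$, define
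$$\phi_v(y)=1-\sigma\Big(\frac{v\cdot y-z}\varepsilon\Big)\sigma(\varrho+5-|y|),\qquad b_v(s,y)=-\big(s+\tilde p(s)+\phi_v(y)^2p(s),\ y\big).$$
Thus $b_v=b_0$ outside the closed *gate* $\mathcal G_v=\{v\cdot y\ge z,\ |y|\le\varrho+5\}$.

**Lemma A.1.** *Each $b_v$ is $\frac12$-contracting and vanishes at $0$. Its derivatives of each order $k\ge1$ are bounded by a constant $B_k$ depending only on $k$ and $\varepsilon$.*

*Proof.* The radial cutoff varies only where $|y|\ge1$, so the derivative bounds follow from the formula. For $e=(e_1,e')$,
$$-e\cdot(Db_v)e=(1+\tilde p'+\phi_v^2p')e_1^2+2\phi_vp\,e_1\nabla\phi_v\cdot e'+|e'|^2.$$
Since $|\nabla\phi_v|\le4/\varepsilon$, (A.1) bounds the absolute value of the middle term by
$$c^{-1}\phi_v^2p^2e_1^2+c|\nabla\phi_v|^2|e'|^2\le(\phi_v^2p'+\tilde p')e_1^2+\tfrac12|e'|^2.\qquad∎$$

### A.2. Exit times

**Lemma A.2.** *For the drift $b_0$, we have $e^{(1-\varepsilon/2)\beta}\le\mathbb E_0\tau=\mathcal T(b_0)\le e^{(1+\varepsilon)\beta}$.*

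*Proof.* The coordinates are independent symmetric diffusions. A coordinate started at $0$ passes through every intermediate absolute value before it exits. Its exit time is therefore stochastically largest from $0$, and so $\mathbb E_0\tau=\mathcal T(b_0)$.

The first coordinate has potential $\Psi(s)=s^2/2+\int_0^sp$, with $\Psi(\varepsilon)=1+\varepsilon^2/2$. Its mean exit time from $0$ is
$$\beta\int_0^\varepsilon e^{\beta\Psi(s)}\int_0^se^{-\beta\Psi(t)}\,dt\,ds\le\beta e^{\beta\Psi(\varepsilon)},$$
which gives the upper bound.

For the lower bound, put $\vartheta=1-\varepsilon/4$. Then
$$\mathcal Le^{\vartheta\beta\Psi}=\vartheta\big(\Psi''-(1-\vartheta)\beta\Psi'^2\big)e^{\vartheta\beta\Psi}\le C\quad\text{in }\Omega,$$
because the bracket is positive only where $\beta\Psi\le\beta\Psi'^2/2\le C$. The same bound holds for each potential $y_j^2/2$. The sum of these $d$ exponentials equals $d$ at the origin and is at least $e^{\vartheta\beta}$ on $\partial\Omega$. Dynkin's formula gives $\mathbb E_0\tau\ge(e^{\vartheta\beta}-d)/(Cd)$. ∎

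**Lemma A.3.** *If $|v|=1$, then $\mathcal T(b_v)\le e^{(\alpha+9\varepsilon)\beta}$.*

*Proof.* Start the unstopped process anywhere in $\Omega$. The processes $Z=v\cdot Y$ and $Y^\perp=Y-Zv$ are Ornstein–Uhlenbeck processes. They are independent of each other and of the noise driving $S$. Put $t_1=\log\beta$ and $t_2=t_1+\varepsilon/4$.

*Step 1: the gate opens.* The Gaussian $Z_{t_1}$ has mean $o(1)$ and variance $(1-o(1))/\beta$. It lies in $[z+3\varepsilon,z+4\varepsilon]$ with probability at least $e^{-\beta(z+4\varepsilon)^2/2-o(\beta)}$. Given this, $Z$ stays in $[z+\varepsilon,3]$ during $[t_1,t_2]$ with probability $1-o(1)$, since its deterministic decay is at most $\varepsilon/2$.

Let $N_t=|Y_t^\perp|^2-(n-1)/\beta$. Then $e^{2t}N_t$ is a martingale, and $N_{t_2}$ has mean and variance $O(1/\beta)$. By Doob's inequality, $|Y^\perp|\le\varrho+1$ on $[t_1,t_2]$ with probability $1-o(1)$. On these events, $\phi_v(Y)=0$ throughout $[t_1,t_2]$.

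*Step 2: the process exits.* If there is no exit by time $t_2$, then $S_{t_2}=e^{-\varepsilon/4}S_{t_1}+\xi$. Here the Wiener integral $\xi$ is a centered Gaussian of variance at least $\varepsilon/(4\beta)$, independent of $Y$ and $S_{t_1}$. An exit is therefore forced if $|\xi|\ge\varepsilon$ and $\xi S_{t_1}\ge0$. This has conditional probability at least $e^{-2\varepsilon\beta-o(\beta)}$.

Finally, $(z+4\varepsilon)^2/2+2\varepsilon\le\alpha+8.1\varepsilon$. The Markov property gives $\mathcal T(b_v)\le t_2\,e^{(\alpha+8.1\varepsilon)\beta+o(\beta)}$. ∎

### A.3. Proof of Theorem 3.1

*Lower bounds.* By the three lemmas, all $b_v$ belong to $\mathcal C$. For a uniform unit vector $v$, a fixed unit vector $e$ and $t\ge0$, we have $\mathbb P(v\cdot e\ge t)\le e^{-nt^2/2}$ (Ball, 1997, Lemma 2.2). A fixed point therefore lies in $\mathcal G_v$ with probability at most
$$\exp\big(-\alpha\beta\varrho^2/(\varrho+5)^2\big)\le e^{-(\alpha-\varepsilon/2)\beta}.$$

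Run the algorithm on $b_0$ and on $b_v$ with the same random seed. The runs coincide unless a query of the first run lies in $\mathcal G_v$. A correct test must give different answers with probability at least $1/3$. Its expected number of queries on $b_0$ is thus at least $\frac13e^{(\alpha-\varepsilon/2)\beta}$, which proves (ii).

For (i), take $\alpha=1-10\varepsilon$. A correct estimate is at least $\frac12e^{(1-\varepsilon/2)\beta}$ for $b_0$ and at most $\frac32e^{(1-\varepsilon)\beta}$ for $b_v$. The same argument applies.

*Upper bound.* Since $\mathbb E_0\tau^2\le2\mathcal T^2$, the mean of $100$ exact exit times is accurate with probability at least $0.92$. Stopping these paths at $T=\beta e^{(1+\varepsilon)\beta}$ changes the result with probability $o(1)$.

Put $r=e^{-\varepsilon\beta/2}$ and $k=\lceil2/\varepsilon\rceil$. Replace the drift by its Taylor polynomial of degree $k$ at the last query point, and query again whenever the path has moved a distance $r$. By Girsanov's theorem, the relative entropy between the stopped path laws is at most $C\beta Tr^{2k}=o(1)$.

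The drift is $O(\sqrt\beta)$ on $\Omega$, and $d=O(\beta)$. So, conditionally on the past, moving a distance $r$ takes longer than $r^2/\beta$ with probability at least $1/2$. The expected number of queries is $O(\beta T/r^2)\le e^{(1+3\varepsilon)\beta}$. ∎

### A.4. Proof of Corollary 4.4

Take $\varepsilon=1/20$ and $\alpha=1/2$. By contraction and ellipticity, $b_v$ has a smooth stationary density. Its $y$-marginal is proportional to $e^{-\beta|y|^2/2}$. We bound the conditional density of $s$ given $y$.

Consider the stationary process, with $W$ the Brownian motion driving $S$. Given the whole path $Y$, the drift of $S$ vanishes at $0$ and has derivative in $[-B_1,-1]$. Hence $\mathbb E[S_0^2\mid Y]\le1/\beta$.

Condition also on $S_0$ and on the bridge $(W_t-tW_1)_{0\le t\le1}$. Then $S_1=\Xi(W_1)$ for a function $\Xi$, and differentiating the equation gives
$$e^{-B_1}\le\sqrt{\beta/2}\;\Xi'\le1.$$
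The conditional density of $S_1$ is therefore at most $C\sqrt\beta$. It is at least $e^{-C\beta}$ on $[-1,1]$ whenever $|\Xi(0)|\le1$. By Gronwall's inequality, this last event has probability at least $1/2$ given $Y$.

Averaging shows that (4.1) holds for every $v$, with $\rho=e^{-\beta|y|^2/2}$ and $A=e^{C'\beta}$. After rescaling, $\Lambda=\operatorname{poly}(\beta)$. Labels within $M/2$ separate $b_0$ from $b_v$, so they need $e^{0.45\beta}$ queries. Take $c_0=0.4/C'$. ∎

## Appendix B. Stability of the Coarse System

From now on, $\lesssim$ hides a fixed polynomial in $\Lambda$ alone. We write $\bar\varphi_i=w_i^{-1}\int\varphi\rho_i$ and $[\varphi]_i^2=\int(\varphi-\bar\varphi_i)^2\rho_i$. We use two standard facts.

- The Payne–Weinberger inequality for log-concave weights (Ferone et al., 2012), on a convex set of diameter $4$, gives
$$[\varphi]_i^2\le2\int|\nabla\varphi|^2\rho_i\qquad(\varphi\in H^1(\mathcal B)).\tag{B.1}$$
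- The set $\Omega$ satisfies an exterior ball condition. Hence $u^\star$ and $u_a$ are the weak solutions of their equations, and lie in $C(\overline\Omega)\cap W^{2,p}_{\rm loc}(\Omega)$ for all finite $p$ (Gilbarg & Trudinger, 2001, Chapters 8–9).

Put $\iota=e^{-3\Lambda}$. Since $Le^{(\Lambda+1)(x_1+1)}\ge1$ in $\Omega$, we have $\mathcal T\le e^{2\Lambda+2}\le1/\iota$. Also $w_i\le4^de^\Lambda\le1/\iota$.

### B.1. Overlaps and bottlenecks

Put $\ell=1/(10\Lambda^2)$. For distinct $i,j\ge1$ define
$$\omega_{ij}=\min(\rho_i,\rho_j),\qquad\omega_{i0}=\omega_{0i}=\rho_i\sum_{l=1}^me^{-\operatorname{dist}(\cdot,D_l)/\ell}.$$
Give the complete graph on $\{0,\dots,K\}$ the edge weights $o_{ij}=\int\omega_{ij}$. The *bottleneck* $\theta_{ij}$ is the maximum, over paths from $i$ to $j$, of the smallest edge weight on the path.

**Lemma B.1.** $o_{i0}\le2m\int_{\mathcal B\setminus\Omega}\rho_i$.

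*Proof.* Each $D_l$ contains a closed ball of radius $r=1/\Lambda$ centered at some $z\in\mathcal B$. By convexity, the map $x\mapsto z+\frac r{r+t}(x-z)$ sends $\{x\in\mathcal B:\operatorname{dist}(x,D_l)\le t\}$ into $D_l\cap\mathcal B$. It moves points by at most $4t/r$ and has Jacobian $(1+t/r)^{-d}$. The first set therefore has $\rho_i$-mass at most $e^{5\Lambda^2t}\int_{D_l\cap\mathcal B}\rho_i$. Integrate against $\ell^{-1}e^{-t/\ell}dt$ and sum over $l$. ∎

### B.2. Solutions are flat where the process spends its time

Let $\mathsf r(t)=\sqrt{t+\iota}-\sqrt\iota$, so that $\mathsf r(t)^2\le t\le2\mathsf r(t)^2+\iota$ for $t\ge0$. Fix $x\in\Omega$. Let $G\pi$ be the density of the occupation measure
$$\mathbb E_x\int_{1\wedge\tau}^\tau\mathbf 1\{X_t\in\cdot\}\,dt.$$
Extend $G$ by zero and put $h=\mathsf r(G)$. By Jensen's inequality and $\rho_i\le\pi$,
$$\bar h_i^2w_i\le\int_\Omega G\pi\le\mathcal T.\tag{B.2}$$

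**Lemma B.2.** *(a) We have $[h]_i^2\le2\int_\Omega|\nabla h|^2\pi\lesssim1$.*

*(b) Let $u\in W^{2,p}_{\rm loc}(\Omega)$ for all finite $p$. Suppose that $|u|\le1$ on $\mathcal B$ and $\mathbb E_x\int_0^\tau|Lu|(X_t)dt\le1$. Then $\bar h_i^2\int|u-\bar u_i|\rho_i\lesssim1$.*

*Proof.* (a) Let $\mu$ be the law of $X_1$ on $\{\tau>1\}$. Girsanov's theorem and Cauchy–Schwarz give $\int|\varphi|d\mu\le e^{\Lambda^2/4}\|\varphi\|_{L^2}$. Thus $G\pi$ is the $H^1_0(\Omega)$ solution of $-L^*(G\pi)=\mu$. That is, for $\varphi\in H_0^1(\Omega)$,
$$\int_\Omega\pi\nabla G\cdot\nabla\varphi+\int_\Omega G(\nabla\pi-b\pi)\cdot\nabla\varphi=\int\varphi\,d\mu.$$
Take $\varphi=G$ or $\varphi=\log(1+G/\iota)$. In both cases $G\nabla\varphi=\nabla\Psi(G)$ with $\Psi\ge0$ and $\Psi(0)=0$. The second integral then equals $-\int_\Omega\Psi(G)L^*\pi\ge0$.

For $\varphi=G$, use $\|G\|_{L^2}\le\|\nabla G\|_{L^2}$ and $\pi\ge e^{-\Lambda}$ to get
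$$\int_\Omega|\nabla G|^2\pi\le\int G\,d\mu\le e^{\Lambda^2/4+\Lambda/2}\Big(\int_\Omega|\nabla G|^2\pi\Big)^{1/2}.$$
Hence $\int G\,d\mu\le e^{\Lambda^2}$. The second choice of $\varphi$ and Jensen's inequality now give
$$4\int_\Omega|\nabla h|^2\pi\le\log(1+e^{\Lambda^2}/\iota)\lesssim1.$$
Conclude with (B.1).

(b) Let $u_0$ be a median of $u$ under $\rho_i$, and put $v=\mathsf r((u-u_0)_+)\in[0,\sqrt2]$. Choose $\Phi$ with $\Phi'(t)=\log(1+(t-u_0)_+/\iota)$. Then $0\le\Phi'\le4\Lambda$ on $[-1,1]$, and
$$L\Phi(u)=\Phi'(u)Lu+4|\nabla v|^2\quad\text{a.e. in }\Omega.$$
Itô's formula for $W^{2,p}$ functions, applied on compact subdomains that exhaust $\Omega$, yields
$$4\int_\Omega G|\nabla v|^2\pi\le4\,\mathbb E_x\int_0^\tau|\nabla v|^2(X_t)\,dt\le8\Lambda+4\Lambda.$$
Together with (a) and $h^2\le G$, this gives $\int_\Omega|\nabla(hv)|^2\pi\lesssim1$. Since $0\le hv\le\sqrt2h$, we have $hv\in H^1_0(\Omega)$. So (B.1) gives $[hv]_i\lesssim1$. Writing $\bar h_iv=hv-(h-\bar h_i)v$, we obtain
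$$\bar h_i[v]_i\le[hv]_i+\sqrt2[h]_i\lesssim1.$$

The function $v$ vanishes on at least half of the $\rho_i$-mass, so $\int v^2\rho_i\le2[v]_i^2$. With (B.2),
$$\bar h_i^2\int(u-u_0)_+\rho_i\le4\bar h_i^2[v]_i^2+\iota\mathcal T\lesssim1.$$
Repeat the argument for $-u$, and use $\int|u-\bar u_i|\rho_i\le2\int|u-u_0|\rho_i$. ∎

### B.3. Bottleneck accuracy is enough

**Proposition B.3.** *There is a polynomial $\mathsf P$ with the following property. Let $\eta\le1/\mathsf P(\Lambda)$ and $\gamma\le1/(2A\mathsf P(\Lambda))$. Suppose that, for all $i\ge1$ and $j\ge0$ with $j\ne i$,*
$$|\hat c_{ij}-c_{ij}|\le\eta\theta_{ij},\qquad|\hat g_i-g_i|\le\eta\theta_{i0}\bar g,\qquad|\hat f_i-f_i|\le\eta w_i\bar f.\tag{B.3}$$
*If $\hat f_i+\hat g_i+\sum_{j\ne i}\hat c_{ij}(a_j-a_i)=0$ for all $i\ge1$, then*
$$\|u_a-u^\star\|_\infty\le2\gamma A\mathsf P(\Lambda)M\qquad\text{and}\qquad\|a\|_\infty\le6M.$$

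*Proof.* Write $u=u_a$ and
$$R=\sup_x\mathbb E_x\int_0^\tau\gamma\sum_i\big(\chi_i|a_i-u|\big)(X_t)\,dt<\infty.$$
Since $-Lu=f+\gamma\sum_i\chi_i(a_i-u)$, we have $\|u-u^\star\|_\infty\le R$. By linearity, rescale $f,g,a$ so that $M+R=1$. Then $u$ satisfies the hypotheses of Lemma B.2(b) for every $x$. We show that $R\lesssim\gamma A$.

*Step 1: the defect.* By (4.3) and (B.3),
$$w_i|\bar u_i-a_i|\le\eta\Big(w_i\bar f+\theta_{i0}\bar g+\sum_{j\ne i}\theta_{ij}|a_i-a_j|\Big).\tag{B.4}$$
As $\theta_{ij}\le\max_ko_{ik}\le\Lambda w_i$, this gives $\|a\|_\infty\le1+\eta\Lambda+2\eta\Lambda^2\|a\|_\infty$. For $\eta\le1/(4\Lambda^2)$ we get $\|a\|_\infty\le3$, and hence $|u-a_i|\le4$.

*Step 2: transport along paths.* Fix $x$, and set $\bar h_0=0$ and
$$E=\max_{i\ge1}\ \bar h_i^2\int|u-a_i|\rho_i.$$
Every edge satisfies $o_{kl}(\bar h_k-\bar h_l)^2\lesssim1$ by Lemma B.2(a). Indeed, for $k,l\ge1$ the left side is at most $2[h]_k^2+2[h]_l^2$. For $l=0$ it is at most $2m[h]_k^2$, by Lemma B.1 and because $h=0$ outside $\Omega$.

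Take a simple path from $i$ to $j$ that attains $\theta_{ij}$, and let $h_*$ be the smallest $\bar h_k$ on it. The path has at most $K$ edges, so $\theta_{ij}(\bar h_i-h_*)^2\lesssim1$. Therefore
$$\theta_{ij}\bar h_i^2\lesssim1+\theta_{ij}h_*^2.$$
If the path visits $0$, then $h_*=0$. Otherwise each of its edges $kl$ satisfies
$$\theta_{ij}h_*^2|a_k-a_l|\le h_*^2\int\omega_{kl}\big(|u-a_k|+|u-a_l|\big)\le2E.$$
Summing along the path, and using $|a_i-a_j|\le6$, we obtain
$$\theta_{i0}\bar h_i^2\lesssim1,\qquad\theta_{ij}\bar h_i^2|a_i-a_j|\lesssim1+E.\tag{B.5}$$

*Step 3: absorption.* Multiply (B.4) by $\bar h_i^2$. By (B.2), (B.5) and $\bar f\mathcal T\le1$,
$$\bar h_i^2w_i|\bar u_i-a_i|\lesssim\eta(1+E).$$
Adding Lemma B.2(b) gives $E\lesssim1+\eta E$. For $\mathsf P$ large enough, it follows that $E\lesssim1$.

Since $G\le4\bar h_i^2+4(h-\bar h_i)^2+\iota$,
$$\int G|u-a_i|\rho_i\le4E+16[h]_i^2+4\iota w_i\lesssim1.$$
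Now split the time integral defining $R$ at $t=1$, and use $\chi_i\pi\le A\rho_i$. This gives
$$R\le4\gamma+\gamma A\sup_x\sum_i\int G|u-a_i|\rho_i\lesssim\gamma A.$$
In the original scale, after enlarging $\mathsf P$, this reads $R\le\gamma A\mathsf P(\Lambda)(M+R)$. So $R\le2\gamma A\mathsf P(\Lambda)M\le M$, and $\|a\|_\infty\le3(M+R)\le6M$. ∎

## Appendix C. Monte Carlo Estimation of the Fluxes

We use the following result of Applegate & Kannan (1991) and Lovász & Vempala (2006). Let $\Psi$ be convex and $\kappa$-Lipschitz on $\mathcal B$. In $\operatorname{poly}(d,\kappa,1/\eta,\log(1/\delta))$ operations, one can sample the density proportional to $e^{-\Psi}$ within total variation $\eta$. At the same cost, one can estimate $\int e^{-\Psi}$ within a factor $1\pm\eta$, with probability $1-\delta$.

This applies to $\rho_i$, to $\omega_{ij}=e^{-\max(U_i,U_j)}$, and to each summand of $\omega_{i0}$. It therefore applies to sums of these functions as well.

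### C.1. Forward and reverse steps

The formal adjoint of $L$ in $L^2(\rho)$ is $\Delta+\tilde b\cdot\nabla+q$, where
$$\tilde b=2\nabla\log\rho-b,\qquad q=L^*\rho/\rho.$$
Both are computable, and their sup norms and Lipschitz constants are $\lesssim1$. Let $\tilde X$ be the diffusion with drift $\tilde b$. The FK formula for the adjoint semigroup reads
$$\rho(x)dx\;\mathbb P_x(X_t\in dy,\ t<\tau)=\rho(y)dy\;\tilde{\mathbb E}_y\big[e^{\int_0^tq(\tilde X_s)ds};\ \tilde X_t\in dx,\ t<\tau\big].\tag{C.1}$$

A *step of rate $\lambda$* runs $X$ (forward) or $\tilde X$ (reverse) until $\sigma\wedge\tau$, where $\sigma$ is an independent exponential time of rate $\lambda$. For reverse steps we require $\lambda\ge4\|q\|_\infty$. The weight $\mathsf W=e^{\int_0^\sigma q(\tilde X_s)ds}\mathbf 1_{\sigma<\tau}$ then satisfies $\mathbb E\mathsf W^2\le2$.

For a drift bounded by $B$, the reflection principle gives
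$$\mathbb P\Big(\sup_{s\le t}|X_s-X_0|\ge z\Big)\le2d\,e^{-z^2/(16dt)}\qquad\text{if }Bt\le z/2.\tag{C.2}$$

**Lemma C.1.** *In $\operatorname{poly}(\Lambda,\lambda,1/\lambda,1/\eta)$ operations one can simulate a step that can be coupled to an exact step so that, with probability at least $1-\eta$:*

- *the two agree on whether an exit occurs;*
- *if it does not, their endpoints are equal and their weights differ by at most $\eta$;*
- *if it does, their exit points differ by at most $\eta$.*

*Proof.* It suffices to reach failure probability $O(\eta)$. Extend the drift to $\mathbb R^d$ by projection onto $\overline{\mathcal B}$. Take $N$ Euler steps of length $\sigma/N$, stop at the first grid point outside $\Omega$, and use a Riemann sum for $\int q$.

We may assume that $\sigma\le T=\lambda^{-1}\log(1/\eta)$, in which case $\mathsf W\le1/\eta$. For $N\ge T$, Girsanov's theorem shows that the interpolated Euler path has relative entropy $\lesssim T^2/N$ with respect to the diffusion. By Pinsker's inequality, we may assume that the Euler points lie on an exact path.

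The exit point lies on a closed ball $\overline{B(X_\tau+re,r)}\subset\Omega^c$, with $r=1/\Lambda$ and $|e|=1$. The point $X_\tau+y$ has depth at least $e\cdot y-|y|^2/(2r)$ in this ball, whenever that number is positive. Let $W'$ be the Brownian increment after $\tau$. By the reflection principle and Doob's inequality, with probability at least $1-2\eta$,
$$\sup_{t\le s}e\cdot W_t'\ge\eta\sqrt s\qquad\text{and}\qquad\sup_{t\le s}|W_t'|^2\le ds/\eta.$$
For polynomially small $s$, the path then reaches depth $\eta\sqrt s$ during $[\tau,\tau+s]$, while staying within $\eta$ of $X_\tau$. Moreover $\mathbb P(\sigma\in[\tau,\tau+s])\le\lambda s\le\eta$.

By (C.2), a polynomial $N$ makes the oscillation on all grid cells smaller than any prescribed inverse polynomial, with probability $1-\eta$. An exit is then detected within time $s$, and the Riemann sum is accurate enough. ∎

### C.2. Backward branching

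**Proposition C.2.** *Let $\gamma\le1$. In $\operatorname{poly}(\Lambda,A,1/\gamma,1/\eta,\log(1/\delta))$ operations one can compute estimates, with all $\hat c_{ij}>0$, that satisfy (B.3) with probability at least $1-\delta$.*

*Proof.* To estimate $f_i$, estimate $w_i$, sample from $\rho_i/w_i$, take one forward step of rate $\gamma$, and average. The payoff is bounded by $\bar f/\gamma$, so polynomially many samples suffice.

Each of $c_{ij}$, $c_{i0}$ and $g_i/\bar g$ has the form $\Phi=\int\rho(x)\,\mathbb E_x[\Gamma F]\,dx$, where
$$F=\begin{cases}\chi_i(X_0)\chi_j(X_\zeta)\mathbf 1_{\zeta<\tau},&j\ge1,\\ \chi_i(X_0)\mathbf 1_{\tau\le\zeta},&j=0.\end{cases}$$
Here $\Gamma=1$, except that $\Gamma=g(X_\tau)/\bar g$ for $g_i/\bar g$. If $\bar g=0$, there is no $g_i$ to estimate.

*Step 1: a cut.* Compute estimates $\hat o_{kl}$ within a factor $2$, with corresponding bottlenecks $\hat\theta_{kl}$. Let $I$ be the set of vertices reachable from $i$ along edges with $\hat o_{kl}>\hat\theta_{ij}$. Then $j\notin I$. Let $J$ be whichever of $I$ and its complement does not contain $0$, and put
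$$\omega_J=\sum_{k\in J,\ l\notin J}\omega_{kl},\qquad O_J=\int\omega_J\le4K^2\theta_{ij}.$$
It suffices to estimate $\Phi$ within a constant multiple of $\eta'O_J$, for a polynomially small $\eta'$.

Put $\psi=\omega_J/\rho$ and $\chi_J=\sum_{k\in J}\chi_k$. The minimum of two nonnegative numbers is subadditive in each argument, so
$$\psi\ge\min(\chi_J,1-\chi_J)+\chi_Je^{-\operatorname{dist}(\cdot,\Omega^c)/\ell}.\tag{C.3}$$
Also $\omega_J\ge e^{-\Lambda-3/\ell}$ and $\rho\le Ke^\Lambda$. Hence $\int\rho\le e^{31\Lambda^2}O_J$.

*Step 2: contributing paths meet the cut.* Let $0=t_0<t_1<\cdots$ have independent exponential increments of rate $\lambda$. Realize $\zeta$ as $t_\nu$, where $\nu\ge1$ is an independent geometric variable with parameter $\gamma/\lambda$. Call $k\le\nu$ *live* if $t_k\le\tau$, and put
$$\Sigma=\sum_{k\text{ live}}\psi(X_{t_k})>0.$$
Call a path *regular* if $\nu\le n:=\lceil\lambda^2/\gamma\rceil$ and, in each of its $\nu$ steps, the stopped path stays within $\ell$ of the step's starting point. By (C.2) with $t=\lambda^{-1/2}$, for $\lambda\ge(2\Lambda/\ell)^2$ a path is irregular with probability at most
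$$e^{-\lambda}+n\Big(e^{-\sqrt\lambda}+2d\,e^{-\ell^2\sqrt\lambda/(16d)}\Big).$$
A polynomial $\lambda\ge4\|q\|_\infty$ makes this at most $\eta'e^{-31\Lambda^2}$.

We claim that $F\le6\Sigma$ on regular paths. Let $\chi=\chi_J$ if $i\in J$, and $\chi=1-\chi_J$ otherwise. Then $F\le\chi(X_0)$, and $\log\chi$ is $2\Lambda$-Lipschitz. Assume $F>0$ and apply (C.3) in each case below.

- If $\chi(X_0)\le\frac12$, then $\psi(X_0)\ge F$.
- If $\chi$ first falls to $\frac12$ or below at a later live time, then $\psi\ge\chi\ge1/(2e)$ there.
- If $\chi>\frac12$ at all live times and $j\ge1$, then $\psi(X_\zeta)\ge1-\chi(X_\zeta)\ge\chi_j(X_\zeta)\ge F$.
- If $\chi>\frac12$ at all live times and $j=0$, then $\chi=\chi_J$. The last live point is within $\ell$ of $\Omega^c$, so $\psi\ge1/(2e)$ there.

This proves the claim. Define $H=\Gamma\min(6,F/\Sigma)\mathbf 1_{\nu\le n}$. Then $H\Sigma=\Gamma F$ on regular paths, and the two sides always differ by at most $1$. Hence
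$$\Big|\Phi-\int\rho(x)\,\mathbb E_x[H\Sigma]\,dx\Big|\le\eta'O_J.\tag{C.4}$$
The variable $H$ depends only on $\nu$, the live positions and the exit point, if there is one before $\zeta$.

*Step 3: the estimator.* Draw $\nu$, and return $Z=0$ if $\nu>n$. Otherwise draw $k$ uniformly from $\{0,\dots,\nu\}$, and draw $y$ from $\omega_J/O_J$. From $y$, take $\nu-k$ forward steps, stopping at an exit.

Independently, run a branching process from $y$ for $k$ generations. Each particle takes one reverse step and leaves $\lfloor\mathsf W+\mathsf U\rfloor$ children at its endpoint, with $\mathsf U$ uniform on $[0,1]$. The conditional mean number of children is $\mathsf W$.

For each particle of generation $k$, reverse its ancestral line and append the forward path. Return
$$Z=(\nu+1)\sum_{\text{generation }k}H(\text{joined path}).$$
Expand $\Sigma$ in (C.4). In its $k$-th term, apply the Markov property at $t_k$, and apply (C.1) to each of the first $k$ steps. Since $\rho\psi=\omega_J$, this gives
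$$\int\rho(x)\,\mathbb E_x[H\Sigma]\,dx=O_J\,\mathbb EZ.$$

*Step 4: the population is polynomial.* Let $\mathsf K$ be the killed kernel of a forward step. Identity (C.1), with $\pi$ in place of $\rho$, has a nonpositive potential. It therefore gives $\pi\mathsf K\le\pi$. Let $N_k$ be the size of generation $k$. For almost every starting point in $\Omega$,
$$\mathbb EN_k=\frac{\rho\mathsf K^k}{\rho}\le\frac{\pi\mathsf K^k}\rho\le\frac\pi\rho\le A.$$
Null sets are harmless, because all particle positions have densities. A particle outside $\Omega$ has no children.

Count ordered pairs of distinct particles by their last common ancestor. The expected number of ordered pairs of distinct children of one particle is at most $\mathbb E\mathsf W^2\le2$. Thus
$$\mathbb EN_k^2\le A+k\cdot A\cdot2\cdot A^2\le3nA^3.$$
Abort and return $0$ if more than $N_*$ particles are created. This has probability at most $(n+1)A/N_*$. By Cauchy–Schwarz, it changes $\mathbb EZ$ by at most
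$$6(n+1)\sqrt{3n(n+1)A^4/N_*},$$
which is at most $\eta'$ for a polynomial $N_*$.

*Step 5: implementation.* The truncated estimator uses at most $N_*+n$ steps and is bounded by $6(n+1)N_*$. Moving the exit point by $\eta''$ changes each $H$ by at most $6\Lambda\eta''$. Changing a weight by $\eta''$ changes the number of children with probability at most $\eta''$.

So Lemma C.1 and the log-concave sampler, run at a polynomially small tolerance, add a bias of at most $\eta'$. Average polynomially many copies and multiply by a sufficiently accurate estimate of $O_J$. Hoeffding's inequality and a union bound give (B.3).

Finally, replace $\hat c_{ij}$ by $\max(\hat c_{ij},\eta\hat\theta_{ij}/2)$. This preserves (B.3), because $c_{ij}\ge0$ and $\hat\theta_{ij}\le2\theta_{ij}$. ∎

### C.3. Putting it all together: proof of Theorem 4.3

Apply Proposition C.2 with the parameters of Algorithm 1. Since all $\hat c_{ij}$, including $\hat c_{i0}$, are positive, the estimated system is strictly diagonally dominant. It therefore has a unique solution $a$. Proposition B.3 gives $\|u_a-u^\star\|_\infty\le\varepsilon M/2$ and $\|a\|_\infty\le6M$.

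The payoff in (4.2) is then bounded by $7M/\gamma$, and it requires one forward step of rate $\gamma$. By Lemma C.1 and Hoeffding's inequality, polynomially many operations estimate $u_a(x)$ within $\varepsilon M/2$. ∎

## Appendix D. Proof of Proposition 4.5

Here $\tilde b=-\beta(\nabla V+v)$ is $\frac\beta2$-contracting, and $q=\beta(\beta v\cdot\nabla V-\operatorname{div}v)$ is $\beta\kappa$-Lipschitz. Apply (C.1) on balls that exhaust $\mathbb R^d$. The unstopped process started from $\rho$ then has density $\rho k_t$ at time $t$, where
$$k_t(y)=\tilde{\mathbb E}_y\exp\int_0^tq(\tilde X_s)\,ds.$$

Drive two copies of $\tilde X$ with the same noise. Their integrals of $q$ differ by at most $2\kappa|y-y'|$, so $\log k_t$ is $2\kappa$-Lipschitz. The same holds for the logarithm of the average $\bar k_T=T^{-1}\int_0^Tk_t\,dt$.

Since $\int\rho\bar k_T=\int\rho$ over $\mathbb R^d$ and $\rho$ has Gaussian tails, $\bar k_T(0)$ is bounded above and away from zero. By Arzelà–Ascoli, a subsequence converges locally uniformly to some $k>0$ whose logarithm is $2\kappa$-Lipschitz. Moreover
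$$L^*(\rho\bar k_T)=(\rho k_T-\rho)/T\to0$$
in the sense of distributions. So $\rho k$ is stationary, and it is smooth by elliptic regularity. As $\Omega$ has diameter at most $2$, the function $\pi=\rho k/\inf_\Omega k$ satisfies (4.1) with $A=e^{4\kappa}$. ∎
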